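# Comparison of Linear Regions for ReLU Networks of Arbitrary Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the expected numbers of linear regions of two random ReLU networks that arrange the same number $N$ of neurons differently. Wang (2022) proposed that the shallower network should have more regions when the layers have similar widths, and proved this for the arrangements $1\times 2n$, $2\times n$ and $n\times 2$ under restrictions on $n$ and the input dimension. We prove the strict inequality for every pair of constant-width networks of different depths, in every input dimension. More generally, it holds whenever the $j$-th layer of the shallower network is at least as wide as the $j$-th widest layer of the deeper one, for all $j$. It can fail when this condition is missed by one neuron. We also find a sharp threshold for the size of the gap. For constant widths, the relative gap changes from exponentially small to exponentially large when the input dimension crosses $N/(2l'-1)$, where $l'$ is the larger depth. Finally, width $k$ and depth $l$ give at most $((2+\sqrt6)\sqrt{el})^k$ regions on average, and the constant is optimal.

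## 1 Introduction

A neural network with the activation function $\max(x,0)$ computes a piecewise linear function. The number of its pieces, called linear regions, is a common measure of the complexity of the network.

The largest possible number of regions can grow exponentially with the depth [Montúfar *et al.*, 2014; Serra *et al.*, 2018], but random networks behave differently. The estimates of [Hanin and Rolnick, 2019a; Hanin and Rolnick, 2019b] are governed by the total number of neurons, and the thesis [Montens, 2026] reports a formula that also depends on this number and not on the depth. For wide Gaussian networks with one input, the leading term of the expectation is given in [Kogan *et al.*, 2025] on the whole line and in [Özkan and Hirsch, 2026] on bounded intervals.

The work closest to ours is [Wang, 2022], whose Claim 1 proposes a positive answer to the following

**Question 1:** *Fix the number of hidden neurons and keep the layers of similar width. Does a random network with fewer layers have more linear regions on average?*

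Write $E(\mathcal N)$ for the expected number of linear regions, $M$ for the input dimension, and $\mathcal N_{k\times l}$ for a network with $l$ hidden layers of width $k$. For independent parameters with even densities, Wang proved that $E(\mathcal N_{2\times n})>E(\mathcal N_{1\times 2n})$ if $M\ge2$, and that $E(\mathcal N_{n\times 2})>E(\mathcal N_{2\times n})$ if $M\ge n\ge 9$. The comparison of other structures was left open.

Leading-order asymptotics cannot settle the question. As we shall see, when $M$ and the depths are fixed, the two expectations agree up to a relative error that is exponentially small in the width. We therefore compare two sums term by term, which gives our main result.

**Theorem 1.1.** *Let $\mathcal N$ and $\mathcal N'$ be fully-connected ReLU networks with one output, the same input dimension $M\ge1$ and the same number of hidden neurons. Suppose that the weights and biases of each network have a joint density that is even in every coordinate. Let $\mathcal N$ have hidden layers of widths $n_1,\dots,n_l$, and let $\mathcal N'$ have more than $l$ hidden layers. If $n_j$ is at least the $j$-th largest width of $\mathcal N'$ for every $j\le l$, then*
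$$E(\mathcal N)>E(\mathcal N').$$
*In particular, $E(\mathcal N_{k\times l})>E(\mathcal N_{k'\times l'})$ whenever $kl=k'l'$ and $l<l'$.*

The parameters may be dependent, and the two networks may use different distributions. Both of Wang's inequalities now hold for all $M\ge1$, the second for all $n\ge3$.

Divisibility plays no role. Call a network *balanced* if its widths differ by at most one. With $N$ neurons and $l$ layers, its $j$-th largest width is $\lceil (N-j+1)/l\rceil$, which is nonincreasing in $l$. So a balanced network with its wider layers first beats every deeper balanced network of the same size. The order matters: Proposition 3.3 shows that without it the answer to Question 1 can be negative.

Section 2 states the underlying estimates. Section 3 treats the order of the layers and the size of the gap, and Section 4 gives numerical examples. The theorems are proved in the appendix.

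From now on every network has one output and satisfies the density assumption of Theorem 1.1, and $N$ is its number of hidden neurons. A *linear region* is a maximal connected open set on which the output is affine. Other conventions merge regions that carry the same affine function, either when they touch or always [Stargalla *et al.*, 2025]. Our results hold for these conventions too (Remark A.3).

## 2 Estimation of the Expected Number of Linear Regions

Number the hidden neurons $1,\dots,N$, layer by layer from the input side. For $I\subseteq\{1,\dots,N\}$, let $s_j=s_j(I)$ be the number of elements of $I$ in layers $j,\dots,l$. Thus $s_1=|I|$ and $s_{l+1}=0$. For $I\neq\emptyset$, let $m(I)$ be the last layer that meets $I$.

For integers $s\ge t\ge0$ and $n\ge s$, let $q(n,s,t)$ be the probability of at least $t$ heads in $n-s+t$ fair coin tosses. For $n<s$ put $q(n,s,t)=0$. Define
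$$v_j(I)=\min\{q(n_j,s_j,s_{j+1}),\,1-2^{-n_j}\},$$
$$V(\mathcal N)=\sum_{1\le|I|\le M}\ \prod_{j=1}^l v_j(I),\qquad U(\mathcal N)=\sum_{1\le|I|\le M}\ \prod_{j\ne m(I)}v_j(I).\tag{2.1}$$
These numbers depend only on $M$ and the widths.

**Theorem 2.1.**

1. *For every network,*
$$1+V(\mathcal N)<E(\mathcal N)\le 1+U(\mathcal N).$$
2. *For every $k$ there is a constant $C_k$, with $C_1=1$ and $C_2=6$, such that for all $M$ and $l$,*
$$1+kl(1-2^{-k})^l<E(\mathcal N_{k\times l})\le 1+C_k\,l\,(1-2^{-k})^{l-1}.$$
3. *For all $M$, $k$ and $l$,*
$$E(\mathcal N_{k\times l})\le\big((2+\sqrt6)\sqrt{el}\,\big)^k.$$
*If $k\to\infty$ with $M\ge k$ and $l$ fixed, then $E(\mathcal N_{k\times l})^{1/k}$ has a limit $\gamma_l$, and*
$$\lim_{l\to\infty}\gamma_l/\sqrt{el}=2+\sqrt6 .$$

Part 1 is our basic tool. The omitted factor in $U$ equals $1-2^{-n_{m(I)}}$, so $V\ge(1-2^{-\min_j n_j})U$. Part 2 gives the exact order of $E-1$ for every fixed width. For width 2 it replaces the exponentially growing upper bound $6(175/64)^{l-1}$ of [Wang, 2022, Theorem 2.1] by $1+6l(3/4)^{l-1}$. Part 3 gives the sharp dependence on depth for wide networks, which that theorem treats only for $l=2$.

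For Part 1, we label each activation region by the set $I$ of neurons that vanish at its point nearest to the origin. Sign symmetry makes all possible pairs of pattern and label equally likely. We then determine which pairs can survive when activation regions merge into linear regions. Part 2 follows by summing a rapidly convergent series, and Part 3 from a Chernoff bound whose factors telescope.

Several ingredients have earlier sources. Counting cells by an extreme point is standard for hyperplane arrangements. Averaging over signs goes back to [Wendel, 1962] and is used for ReLU networks in [Hanin and Nica, 2020]. The rank restriction imposed by the active neurons appears in [Serra *et al.*, 2018]. Distinguishing gradients by their active paths is used in [Hanin and Rolnick, 2019b; Özkan and Hirsch, 2026].

## 3 Order of the Layers and Size of the Gap

Theorem 1.1 allows the layers of the deeper network to come in any order. This rests on the following rearrangement inequality, an average-case counterpart of the bottleneck effect described in [Serra *et al.*, 2018].

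**Theorem 3.1.** *Among all orderings of a given list of widths, the nonincreasing ordering maximizes $U$.*

Once $\mathcal N'$ is sorted, each term of $U(\mathcal N')$ is at most the term of $V(\mathcal N)$ with the same index $I$. An extra layer of $\mathcal N'$ compensates for the factor omitted from $U$.

The next theorem says when the resulting gap is substantial.

**Theorem 3.2.** *Fix $1\le l<l'$. Let $N\to\infty$ through common multiples of $l$ and $l'$, with $M/N\to\mu\in[0,\infty]$, and put*
$$R_N=\frac{E(\mathcal N_{(N/l)\times l})}{E(\mathcal N_{(N/l')\times l'})}.$$

1. *If $\mu<1/(2l'-1)$, then $1<R_N\le1+e^{-cN}$ for some $c>0$ and all large $N$.*
2. *If $\mu>1/(2l'-1)$, then $R_N\ge e^{cN}$ for some $c>0$ and all large $N$.*

The threshold does not depend on the smaller depth. Finally, similar widths alone do not suffice in Question 1.

**Proposition 3.3.** *Let $M\ge3$, and let $\mathcal N$ and $\mathcal N'$ have widths $(2,3,3,3,3)$ and $(3,3,2,2,2,2)$. Then $E(\mathcal N)<23.65$ and $E(\mathcal N')>28.07$.*

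Both networks are balanced and have 14 neurons. The hypothesis of Theorem 1.1 fails only for $j=1$, and only by one neuron.

## 4 Numerical Examples

### 4.1 Evaluation of the Bounds

Grouping the sets $I$ in (2.1) by $(s_1,\dots,s_l)$ gives a linear recursion, similar in form to the worst-case bounds of [Hinz and van de Geer, 2019]. Start with $r_s=1$ for $1\le s\le\min(M,n_1)$ and $r_s=0$ otherwise. For each layer, of width $n$, use the current values to compute $\Delta=\sum_{s\ge1}\binom ns r_s$ and to update
$$r_t\leftarrow\sum_{s\ge t}\binom n{s-t}q(n,s,t)\,r_s\qquad(t\ge1).$$
For $V$, update $r_0\leftarrow(1-2^{-n})(r_0+\Delta)$. For $U$, update $r_0\leftarrow(1-2^{-n})r_0+\Delta$. The final $r_0$ is the required sum.

Table 1 compares the bounds with the sample means of the four balanced structures in [Wang, 2022, Table 1]. Theorem 1.1 proves the order observed there.

| Hidden layers | $1+V$ | Sample mean | $1+U$ |
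|---|---|---|---|
| (5, 5) | 296.68 | 297.32 | 306.22 |
| (4, 3, 3) | 107.36 | 108.60 | 121.75 |
| (3, 3, 2, 2) | 30.22 | 31.35 | 37.73 |
| (2, 2, 2, 2, 2) | 7.05 | 8.0 | 9.08 |

Table 1: Bounds for $M=7$, rounded outward.

### 4.2 Proof of Proposition 3.3

For width 3 we have $\Delta=3r_1+3r_2+r_3$ and
$$(r_1,r_2,r_3)\leftarrow\tfrac18(7r_1+18r_2+12r_3,\ 4r_2+6r_3,\ r_3).$$
For width 2 we have $\Delta=2r_1+r_2$ and
$$(r_1,r_2,r_3)\leftarrow\tfrac14(3r_1+4r_2,\ r_2,\ 0).$$
The successive values of $r_0$, computed exactly and then rounded, are
$$U(\mathcal N):\quad 3,\ 8.625,\ 14.203,\ 18.955,\ 22.649,$$
$$V(\mathcal N'):\quad 6.125,\ 20.891,\ 26.777,\ 29.224,\ 28.975,\ 27.075.$$
Part 1 of Theorem 2.1 gives the result. ∎

## 5 Directions for Further Research

- The condition of Theorem 1.1 is sufficient. We do not know a necessary and sufficient condition for one structure to beat another in every input dimension.
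- Our results concern expectations. Above the threshold of Theorem 3.2, one may ask whether the shallower network also has more regions with probability tending to one.

# Appendix

## A Proof of Part 1 of Theorem 2.1

Let $G_t$ be the number of tails before the $t$-th head in fair coin tossing, with $G_0=0$. Then
$$q(n,s,t)=\Pr(s+G_t\le n).\tag{A.1}$$
So $q$ is nondecreasing in $n$ and nonincreasing in both $s$ and $t$. Since $q(n,1,1)=1-2^{-n}$, and $q(n,s,0)=1$ for $s\le n$,
$$v_j(I)=\begin{cases}q(n_j,s_j,s_{j+1})&\text{if }s_{j+1}\ge1,\\ 1-2^{-n_j}&\text{if }s_{j+1}=0.\end{cases}\tag{A.2}$$

A *pattern* is a set $A$ of hidden neurons, and $A_j$ is its part in layer $j$. Replace the ReLU by the identity at the neurons of $A$ and by zero at all others. The preactivation of neuron $p$ becomes an affine function $z_p^A(x)=g_p\cdot x+c_p$, where $g_p$ and $c_p$ depend on $A$. Put $\sigma_p=1$ for $p\in A$ and $\sigma_p=-1$ otherwise, and define the *activation region*
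$$P_A=\{x\in\mathbb R^M:\sigma_pz_p^A(x)\ge0\text{ for all }p\}.$$
By induction on the layers, the true preactivations equal the $z_p^A$ on $P_A$. The same induction shows that each $x$ lies in $P_A$ when $A$ is the set of neurons that are positive at $x$. Thus these polyhedra cover $\mathbb R^M$, and the output is affine on each of them.

Call $(A,I)$ *admissible* if $|I|\le M$ and $|A_j\setminus I|\ge s_{j+1}$ for every $j$. Layer $j$ has $n_j-s_j+s_{j+1}$ neurons outside $I$. So for a uniformly random pattern $A$, (A.2) gives
$$v_j(I)=\Pr\big(|A_j\setminus I|\ge s_{j+1}\text{ and }A_j\ne\emptyset\big),\tag{A.3}$$
and these events are independent for different $j$.

**Lemma A.1.** *Almost surely the following hold for all $(A,I)$.*

1. *If $(A,I)$ is not admissible, the equations $z_p^A=0$, $p\in I$, have no common solution.*
2. *If it is admissible, the vectors $g_p$, $p\in I$, are independent. The solution nearest to the origin, $x_{A,I}=\sum_{p\in I}\lambda_pg_p$, has $\lambda_p\ne0$ for $p\in I$ and $z_p^A(x_{A,I})\ne0$ for $p\notin I$.*

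*Proof.* The $g_p$ depend only on the weights. For fixed weights, the map from the hidden biases to $c=(c_p)$ is linear and triangular with unit diagonal. By Fubini's theorem, it suffices to prove the assertions for almost all weights and then almost all $c$.

Suppose the pair is not admissible. Then the $g_p$, $p\in I$, are dependent. This is clear if $|I|>M$. Otherwise $|A_j\cap I|+s_{j+1}>|A_j|$ for some $j$, and the vectors indexed by $A_j\cap I$ and by the later elements of $I$ all lie in the span of $\{g_p:p\in A_j\}$. A common solution would force the $c_p$ to satisfy the same nontrivial linear relation as the $g_p$. This confines $c$ to a hyperplane.

Suppose the pair is admissible. Give each $p\in I$ its own input coordinate and, in every earlier layer $j$, its own neuron of $A_j\setminus I$. These choices form disjoint paths ending in $I$. With weight 1 on the paths and 0 elsewhere, the $g_p$, $p\in I$, are distinct coordinate vectors. The determinant of their Gram matrix $\Gamma$ is therefore a nonzero polynomial in the weights, and it is nonzero almost everywhere.

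For such weights, $\lambda=-\Gamma^{-1}(c_p)_{p\in I}$, so each $\lambda_p$ is a nonzero linear form in $c$. For $p\notin I$, the linear form $z_p^A(x_{A,I})$ contains $c_p$ with coefficient 1. All these forms are nonzero for almost all $c$. ∎

If $P_A\ne\emptyset$, the *label* of $A$ is the set of $p$ for which $z_p^A$ vanishes at the point of $P_A$ nearest to the origin. By Lemma A.1, the constraints that are tight at this point have independent gradients, so they can all be made strict by a small move. Hence almost surely every nonempty $P_A$ has interior. The case $I=\emptyset$ of the lemma shows that no $z_p^A$ vanishes at the origin. So exactly one region $P_{A_0}$ contains the origin, and $A_0$ is the only pattern with empty label.

**Lemma A.2.** *The probability that $P_A\neq\emptyset$ and $A$ has label $I$ is $2^{-N}$ if $(A,I)$ is admissible, and $0$ otherwise.*

*Proof.* The second case follows from Lemma A.1. In the first case, let $\tau_p$ be the sign of $\lambda_p$ for $p\in I$, and the sign of $z_p^A(x_{A,I})$ for $p\notin I$. A point of $P_A$ minimizes the norm exactly when it is a nonnegative combination of the vectors $\sigma_pg_p$ of its tight constraints. So, up to a null set, the event in question is $\{\tau=\sigma\}$.

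Negate the bias and all incoming and outgoing weights of one neuron $p$. This preserves the distribution of the parameters. It negates $z_p^A$ and leaves every other $z^A_{p'}$ unchanged. Hence it fixes $x_{A,I}$, reverses $\tau_p$, and fixes the other signs. It follows that $\tau$ is uniform on $\{\pm1\}^N$. ∎

*The lower bound.* Call $A$ *live* if every $A_j$ is nonempty. On $P_A$, the derivative of the output in the first input coordinate is a sum of monomials in the weights, one for each path through $A$ from that input to the output. It is zero if $A$ is not live. A live pattern is determined by its paths, so distinct live patterns give distinct nonzero polynomials. Almost surely their values are distinct and nonzero.

Let $X$ count the live patterns with $P_A\neq\emptyset$ and nonempty label. Lemma A.2 and (A.3) give $\mathbb EX=V$. Counting also $A_0$, whether it is live or not, the output has at least $X+1$ distinct gradients on open sets. It has at least $X+2$ if $A_0$ is live and some pattern that is not live has a nonempty region.

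The latter event occurs when all first-layer weights are negative and all other parameters are positive. Indeed, all neurons are then active at the origin, while the whole first layer is inactive far along the positive first axis. This choice of signs has positive probability, so $E>1+V$.

*The upper bound.* The linear regions are the components of the set of points near which the output is affine. The interior of each nonempty $P_A$ lies in one linear region, and the union of these interiors is dense. Hence the closure of a linear region $\Omega$ is the union of the nonempty $P_A$ whose interiors it contains.

Choose a point $x\in\overline\Omega$ of least norm, and one such $P_A$ containing $x$. Then $x$ is the point of $P_A$ nearest to the origin. Distinct linear regions receive distinct patterns, and at most one receives $A_0$.

Suppose that $A$ has label $I\ne\emptyset$, so that $x\ne0$. We claim that $A_j\ne\emptyset$ for all $j>m(I)$. Otherwise every preactivation in some such layer is strictly negative at $x$, because the layer meets neither $A$ nor $I$. The output is then constant on an open ball around $x$. This ball meets $\Omega$, so it lies in $\Omega$, which contradicts the minimality of $|x|$.

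By Lemma A.2 and (A.3), the expected number of patterns with a nonempty label and the claimed property is $U$. Hence $E\le1+U$. ∎

**Remark A.3.** The lower bound counts distinct gradients, and merging regions can only lower their number. So both bounds hold if any regions with the same affine function are merged. All remaining proofs use only these two bounds.

## B Proofs of Theorems 3.1 and 1.1

**Lemma B.1.** *If $a\ge b\ge s\ge r\ge t\ge0$, then*
$$q(a,s,r)\,q(b,r,t)\ge q(b,s,r)\,q(a,r,t).$$

*Proof.* For $t=0$ this is monotonicity in $n$. For $t\ge1$, let $\pi$ and $\pi'$ be the probability mass functions of $s+G_r$ and $r+G_t$. From $\Pr(G_r=i)=\binom{i+r-1}{i}2^{-i-r}$ we get, for $n\ge s$,
$$\frac{\pi(n+1)}{\pi(n)}=\frac12\Big(1+\frac{r-1}{n-s+1}\Big)\ge\frac12\Big(1+\frac{t-1}{n-r+1}\Big)=\frac{\pi'(n+1)}{\pi'(n)}.$$
Also $\pi(n)=0$ for $n<s$. Thus $\pi/\pi'$ is nondecreasing on $\{r,r+1,\dots\}$. By (A.1), $q(n,s,r)/q(n,r,t)$ is the $\pi'$-weighted average of $\pi/\pi'$ over $\{r,\dots,n\}$. It is therefore nondecreasing in $n$. ∎

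*Proof of Theorem 3.1.* Put $u(n,s,t)=q(n,s,t)$ for $s\ge1$, and $u(n,0,0)=1-2^{-n}$. By (A.2),
$$U=\sum\prod_{j=1}^l\binom{n_j}{s_j-s_{j+1}}u(n_j,s_j,s_{j+1}),$$
where the sum is over $M\ge s_1\ge\dots\ge s_{l+1}=0$ with $s_1\ge1$.

It suffices to show that, for two adjacent layers of widths $a\ge b$, the order $(a,b)$ gives at least as much as $(b,a)$. Fix all $s_j$ except the one between these layers, and call its two neighbors $s\ge t$. Define
$$F(h)=u(a,s,t+h)\,u(b,t+h,t),\qquad F'(h)=u(b,s,t+h)\,u(a,t+h,t).$$
We must prove
$$\sum_{i+h=s-t}\binom ai\binom bhF(h)\ \ge\sum_{i+h=s-t}\binom bi\binom ahF'(h).\tag{B.1}$$
The two sides agree if $s=0$, and the right side vanishes if $s>b$. So let $1\le s\le b$.

On the range $t+h\ge1$, the function $F$ is nonincreasing by (A.1), and $F\ge F'$ by Lemma B.1. A term with $i=h$ lies in this range, so it satisfies the required inequality.

Pair the remaining terms $(i,h)$ and $(h,i)$, where $i>h$. Since $\binom ai/\binom bi$ is nondecreasing in $i\le b$,
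$$\alpha:=\binom ai\binom bh\ \ge\ \beta:=\binom bi\binom ah.\tag{B.2}$$
If $t+h\ge1$, then
$$\alpha F(h)+\beta F(i)\ge\beta F(h)+\alpha F(i)\ge\beta F'(h)+\alpha F'(i),$$
as required.

The only other pair has $t=h=0$ and $i=s$. Here $F(0)=1-2^{-b}$, $F'(0)=1-2^{-a}$, $F(s)=q(a,s,s)$ and $F'(s)=q(b,s,s)$. Its contribution to the left side of (B.1) minus the right side is
$$\alpha\big(F(0)-F'(s)\big)-\beta\big(F'(0)-F(s)\big)=\sum_{d=1}^{s-1}\left[2^{-b}\binom as\binom bd-2^{-a}\binom bs\binom ad\right].$$
Every summand is nonnegative by (B.2). ∎

*Proof of Theorem 1.1.* By Part 1 of Theorem 2.1, it suffices to prove $U(\mathcal N')\le V(\mathcal N)$. By Theorem 3.1 we may assume that the widths of $\mathcal N'$ satisfy $n_1'\ge n_2'\ge\cdots$. Then
$$n_j\ge n_j'\ge n_{l+1}'\qquad(j\le l).$$

Fix $I$ with $1\le|I|\le M$, and mark the quantities of $\mathcal N'$ by primes. For $j\le l+1$, at least as many neurons lie in the first $j-1$ layers of $\mathcal N$ as in those of $\mathcal N'$. Hence $s_j\le s_j'$. By (A.1),
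$$v_j'(I)\le v_j(I)\qquad(j\le l).$$

Let $m=m'(I)$. If $m>l$, then $\prod_{j\ne m}v_j'(I)\le\prod_{j\le l}v_j(I)$, since all factors lie in $[0,1]$.

If $m\le l$, then $s_{m+1}\le s_{m+1}'=0$, and (A.2) gives
$$v_m(I)=1-2^{-n_m}\ge1-2^{-n'_{l+1}}\ge v_{l+1}'(I).$$
The factor $v'_{l+1}(I)$ takes the place of the omitted factor $v'_m(I)$, and the same product inequality holds. Summing over $I$ completes the proof. ∎

## C Proof of Part 2 of Theorem 2.1

Put $\eta=1-2^{-k}$. A singleton $I$ has $v_j(I)=\eta$ for every $j$. Singletons therefore contribute $kl\eta^l$ to $V$, which proves the lower bound, and $kl\eta^{l-1}$ to $U$. If $|I|>k$, then $v_1(I)=0$ and $m(I)\ne1$, so $I$ contributes nothing. This gives $C_1=1$.

For $k\ge2$, put $\theta=q(k,2,2)/\eta=1-k2^{-k}/\eta<1$. Suppose that $2\le|I|\le k$ and that the second largest element of $I$ lies in layer $r$. Then $v_j(I)\le\theta\eta$ for $j<r$, so $I$ contributes at most $\theta^{r-1}\eta^{l-1}$ to $U$. There are at most $kl(kr)^{k-1}$ such sets. We may thus take
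$$C_k=k+k\sum_{r\ge1}(kr)^{k-1}\theta^{r-1}<\infty.$$

For $k=2$ we count more precisely. Here $\theta=1/3$. One pair lies inside layer $r$. Another $4(l-r)$ pairs have one element in layer $r$ and one later, and for these $v_r=q(2,2,1)=\frac23\eta$. Hence
$$U\le\eta^{l-1}\Big(2l+\sum_{r=1}^l3^{1-r}\big(1+\tfrac83(l-r)\big)\Big)\le6l\eta^{l-1}.\qquad∎$$

## D Proofs of Theorem 3.2 and Part 3 of Theorem 2.1

For $\mathcal N_{k\times l}$, let
$$Q=\sum_{0\le |I|\le M}\prod_{j=1}^lq(k,s_j,s_{j+1}).$$
Each $v_j$ lies between half of the corresponding factor $q$ and that factor. The factor $q$ at $j=m(I)$ equals 1. So Part 1 of Theorem 2.1 gives
$$2^{-l}Q\le E(\mathcal N_{k\times l})\le Q.\tag{D.1}$$

### D.1 The Exponential Rate

Logarithms are natural, and $0\log0=0$. Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $g,t\ge0$, put $J(g,t)=0$ if $t\le g$, and
$$J(g,t)=g\log\frac{2g}{g+t}+t\log\frac{2t}{g+t}\qquad\text{if }t>g.$$
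The function $J$ is continuous and homogeneous of degree one. Differentiation shows that it is nondecreasing in $t$, nonincreasing in $g$, and strictly decreasing in $g$ on $[0,t]$.

We use the standard estimates [Cover and Thomas, 2006, Chapter 11]
$$\frac{e^{nH(i/n)}}{n+1}\le\binom ni\le e^{nH(i/n)}.\tag{D.2}$$
They imply, uniformly for $t\le s\le k\le N$,
$$\log q(k,s,t)=-J(k-s,t)+O(\log N).\tag{D.3}$$
Indeed, $q\ge1/2$ if $t\le k-s$. Otherwise the binomial tail is within a factor $N+1$ of its first term.

Fix a multiple $B$ of $l$. For $\rho\in[0,1]^B$ put $\bar s_j=B^{-1}\sum_{b>(j-1)B/l}\rho_b$. On the set where $\bar s_1\le1/l$, define
$$\Psi_l(\rho)=\frac1B\sum_{b=1}^BH(\rho_b)-\sum_{j=1}^lJ(1/l-\bar s_j,\bar s_{j+1}).$$
Let $K_l=\{\rho\in[0,1]^B:\bar s_1\le\min(\mu,1/l)\}$.

**Lemma D.1.** *If $N=kl\to\infty$ through multiples of $B$ and $M/N\to\mu\in(0,\infty]$, then $N^{-1}\log Q\to\max_{K_l}\Psi_l$.*

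*Proof.* Split the neurons into $B$ consecutive blocks of equal size, and let $\rho_b$ be the fraction of block $b$ that belongs to $I$. Only sets with $|I|\le\min(M,k)$ contribute to $Q$. They give at most $(N+1)^B$ vectors $\rho$. By (D.2) and (D.3), each vector contributes $\exp(N\Psi_l(\rho)+O(\log N))$, uniformly in $\rho$.

Every limit point of these vectors lies in $K_l$. Conversely, let $\rho\in K_l$ and $0<\varepsilon<1$. Rounding the coordinates of $(1-\varepsilon)\rho$ down to multiples of $B/N$ gives one of these vectors for all large $N$. Continuity of $\Psi_l$ and compactness finish the proof. ∎

### D.2 Proof of Theorem 3.2

Primes refer to the deeper network, whose width is $k'=N/l'$.

*Part 1.* Theorem 1.1 gives $R_N>1$. For the upper bound we use the following inequality of [Hoeffding, 1963]. The number of successes in $n$ independent trials, or in $n$ draws without replacement, deviates from its mean by at least $x$ in a specified direction with probability at most $e^{-2x^2/n}$.

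Since $\mu<1/(2l'-1)$, there is $\delta>0$ such that $(2-1/l')M+2\delta N\le k'$ for large $N$. Choose $I$ uniformly among the sets of a given size between 1 and $M$. Then $s_2'$ has mean $(1-1/l')|I|$. With probability at least $1-e^{-2\delta^2N}$, therefore,
$$s_j'+s_{j+1}'\le s_1'+s_2'\le k'-\delta N\qquad\text{for all }j.$$
For such $I$, the mean number of heads in $k'-s_j'+s_{j+1}'$ tosses exceeds $s'_{j+1}$ by at least $\delta N/2$. Hence $v_j'(I)\ge1-e^{-\delta^2N/2}-2^{-k'}$.

By Part 1 of Theorem 2.1, the denominator of $R_N$ is at least $(1-e^{-c'N})\sum_{i\le M}\binom Ni$ for some $c'>0$ and large $N$. By (D.1), the numerator is at most $\sum_{i\le M}\binom Ni$. This proves Part 1.

*Part 2.* Take $B=\operatorname{lcm}(l,l')$. By (D.1) and Lemma D.1, it suffices to show that $\max_{K_l}\Psi_l>\max_{K_{l'}}\Psi_{l'}$.

Let $\rho$ maximize $\Psi_{l'}$ on $K_{l'}\subseteq K_l$. We have $\bar s_1=\bar s_1'$ and $\bar s_j\le\bar s_j'$ for $j\le l+1$. Thus
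$$J(1/l-\bar s_j,\bar s_{j+1})\le J(1/l'-\bar s_j',\bar s_{j+1}')\qquad(j\le l),\tag{D.4}$$
and so $\Psi_l(\rho)\ge\Psi_{l'}(\rho)$. If $\bar s_1'+\bar s_2'>1/l'$, the strict monotonicity of $J$ makes (D.4) strict for $j=1$, and we are done.

Suppose instead that $\bar s_1'+\bar s_2'\le1/l'$ and that the two maxima are equal. Then $\rho$ also maximizes $\Psi_l$ on $K_l$. Moreover, $\bar s_j+\bar s_{j+1}\le1/l'<1/l$ for all $j\le l$. Near $\rho$, all the $J$-terms of $\Psi_l$ therefore vanish, and the constraint $\bar s_1\le1/l$ is inactive.

So $\rho$ is a local maximizer of the strictly concave function $\sum_bH(\rho_b)$ on the convex set $\{\rho\in[0,1]^B:\bar s_1\le\mu\}$. It must be the global maximizer, whose coordinates all equal $\min(\mu,1/2)$. Since $l'\ge2$ and $\mu>1/(2l'-1)$, this gives
$$\bar s_1'+\bar s_2'=\min(\mu,\tfrac12)\,\frac{2l'-1}{l'}>\frac1{l'},$$
a contradiction. ∎

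### D.3 Proof of Part 3 of Theorem 2.1

Put
$$w_j=\sqrt{3/2}+j-1,\qquad Y_j=2(w_j^2-1)=2w_{j-1}w_{j+1}.$$
Then $1/w_0=2+\sqrt6$, $Y_1=1$, and
$$\frac{2+Y_j+Y_{j+1}}{2Y_j}=\frac{w_j}{w_{j-1}}\qquad(j\ge1).\tag{D.5}$$

*The upper bound.* For $l=1$ we have $Q\le2^k$, so let $l\ge2$. Take any $1=y_1\le\dots\le y_{l+1}$, and put $\zeta_j=y_{j+1}/y_j$ and $i_j=s_j-s_{j+1}$. Markov's inequality gives
$$q(k,s_j,s_{j+1})\le\zeta_j^{-s_{j+1}}\Big(\frac{1+\zeta_j}2\Big)^{k-i_j}.$$
Since $\prod_j\zeta_j^{-s_{j+1}}=\prod_jy_j^{-i_j}$, summing over all $I$ yields
$$Q^{1/k}\le\prod_{j=1}^l\Big(\frac1{y_j}+\frac{1+\zeta_j}2\Big)=\prod_{j=1}^l\frac{2+y_j+y_{j+1}}{2y_j}.$$
Choose $d$ with $w_{d-1}\le\sqrt l<w_d$. Then $2\le d\le l$ and $Y_d>2(l-1)$. With $y_j=Y_{\min(j,d)}$, (D.5) gives
$$Q^{1/k}\le\frac{w_{d-1}}{w_0}\Big(1+\frac1{Y_d}\Big)^{l-d+1}\le(2+\sqrt6)\sqrt{el}.$$
The bound on $E$ follows from (D.1).

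*The limit.* For $M\ge k$, the sum $Q$ is the same as for $M=k$. Apply (D.1) and Lemma D.1 with $B=l$ and $\mu=1/l$, and put $x_j=l\bar s_j$. This shows that $\gamma_l$ exists and that
$$\log\gamma_l=\max_{1\ge x_1\ge\dots\ge x_{l+1}=0}\ \sum_{j=1}^lD(x_j,x_{j+1}),$$
where $D(x,y)=H(x-y)-J(1-x,y)$. If $x+y\le1$, then $D(x,y)=H(x-y)$. If $x+y>1$, then
$$D(x,y)=-(x-y)\log(x-y)-y\log(2y)-(1-x)\log(2-2x).$$

It remains to exhibit a nearly optimal sequence as $l\to\infty$. Now let $d=\lfloor\sqrt l\rfloor$, and put
$$x_j=\frac12+\frac1{2w_j}=\frac{w_{j+1}}{2w_j}\qquad(1\le j\le d+1).$$
For $j\le d$ we have $x_j+x_{j+1}>1$, $x_j-x_{j+1}=1/(2w_jw_{j+1})$ and $2-2x_j=w_{j-1}/w_j$. Substitution gives
$$D(x_j,x_{j+1})=\log\frac{w_j}{w_{j-1}}+x_j\log Y_j-x_{j+1}\log Y_{j+1}.$$
The first $d$ terms therefore sum to
$$\log\frac{w_d}{w_0}-x_{d+1}\log Y_{d+1}=\log\frac{2+\sqrt6}{\sqrt2}+o(1).$$

Next put $x_{d+2}=\xi:=1-x_{d+1}$, so that $D(x_{d+1},x_{d+2})\ge0$. Let the sequence descend from $\xi$ to $0$ in $r=l-d-1$ equal steps. Since $\xi<1/2$ and $\xi=1/2-O(l^{-1/2})$, these steps contribute
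$$rH(\xi/r)=\xi\log(er/\xi)+o(1)=\tfrac12\log(2el)+o(1).$$
Adding the contributions gives $\gamma_l\ge(1-o(1))(2+\sqrt6)\sqrt{el}$. Together with the upper bound, this proves Part 3. ∎
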